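# A Cutting Plane Method Faster than $n^{2.5}$ for Polyhedral and Sparse Separation Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be a convex set that lies in a box of radius $R$ and is given by a separation oracle. We wish to find a point of $K$ or show that $K$ contains no ball of radius $\epsilon$. With $\kappa=nR/\epsilon$, the fastest known methods use $O(n\log\kappa)$ oracle calls and $O(n^3\log\kappa)$ further operations.

We keep the number of calls and lower the exponent of the running time. Say that an oracle has *size* $h$ if its normals lie in a union of $2^h$ unknown subspaces of dimension at most $h$. Every oracle has size at most $n$. For any fixed $\delta>0$, our method uses $O(n\log\kappa)$ calls and
$$O\big((n^{2.367}h^{0.268}+n^{2+\delta}h)\log\kappa\big)$$
further operations in expectation, even against an adaptive oracle. This is subcubic whenever $h\le n^{1-\Omega(1)}$. Two cases are of particular interest.

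- **Linear programs and sparse cuts.** For polynomially many hidden constraints, or cuts with $n^{o(1)}$ nonzero entries, the time is $O(n^{2.367}\log\kappa)$.
- **Cut constraints in graphs.** For one variable per edge and one constraint per vertex set, the time falls from $O(|E|^3\log\kappa)$ to $O(|E|^{2+\delta}|V|\log\kappa)$.

## 1 Introduction

A cutting plane method has two costs: its oracle calls, and the linear algebra needed to choose them. Lee, Sidford and Wong [LSW15] reduced the second cost to nearly $n^2$ per call. Later work removed their logarithmic factors and their randomness, but left the exponent unchanged. We show that, for a broad class of oracles, the next query can be chosen in far less time than a matrix-vector product takes.

### 1.1 Overview of Our Results

Let $\omega(\alpha)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^\alpha$ matrix, and put
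$$\mathcal T(n,h)=\min\big\{n^{\omega(\alpha)-\alpha}+n^{2\alpha}h\ :\ \alpha\ge0,\ n^\alpha h\le n\big\}.$$
Our main result, Theorem 14, solves the feasibility problem with $O(n\log\kappa)$ calls and $O(n^{1+\delta}\,\mathcal T(n,h)\log\kappa)$ further operations in expectation. Its answer is always correct.

Building on [Ope26], the papers [Uzn26, ABZ26] show that $\omega(\alpha)=2$ for $\alpha\le\frac12$ and $\omega(\alpha)\le1+\alpha+\frac1{4\alpha}$ for $\alpha\ge\frac12$. We choose $\alpha$ as follows.

- For $h=1$, taking $\alpha=(1+\sqrt3)/4$ gives $n\mathcal T=O(n^{(3+\sqrt3)/2})$.
- For $h\ge\sqrt n$, taking $n^\alpha=n/h$ gives $n\mathcal T=O(n^2h)$.
- In between, we interpolate $\alpha$ linearly in $\log h$. Convexity gives the bound in the abstract.

The older bounds of [LU18] already give an exponent below $2.46$ when $h=n^{o(1)}$. If square matrix multiplication has exponent $2$, our exponent is $7/3$.

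| Year | Algorithm | Oracle calls | Further operations |
|---|---|---|---|
| 1989 | Vaidya [Vai96] | $n\log\kappa$ | $n^{\omega(1)+1}\log\kappa$ |
| 2015 | Lee, Sidford, Wong [LSW15] | $n\log\kappa$ | $n^3\log^{O(1)}\kappa$ |
| 2020 | Jiang, Lee, Song, Wong [JLSW20] | $n\log\kappa$ | $n^3\log\kappa$ |
| 2026 | Obozov, Gasnikov [OG26] | $n\log(R/\epsilon)$ | $n^3\log(R/\epsilon)$ |
| 2027 | **This paper**, $h=n^{o(1)}$ | $n\log\kappa$ | $n^{2.367}\log\kappa$ |
| 2027 | **This paper**, $h\ge\sqrt n$ | $n\log\kappa$ | $n^{2+\delta}h\log\kappa$ |

*Table 1: Methods for the feasibility problem, with constant factors omitted.*

The result has two limitations. We gain nothing when $h=n^{1-o(1)}$. Also, when no point is found we output an ellipsoid of small volume, rather than the thin polytope of [LSW15].

### 1.2 Previous Work

The earlier methods in Table 1 all use a volumetric barrier. They differ mainly in how they maintain leverage scores. The method of [OG26] is deterministic. None of these bounds improves when the oracle has few possible answers.

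Jiang, Lee, Song and Wong conjectured that $\Omega(n^3\log\kappa)$ time is necessary in general [JLSW20, Conjecture 1.7]. Obozov and Gasnikov propose lower bounds for unrestricted oracles, at high precision and with $O(n\log\kappa)$ calls [OG26, Section 5]. Their bounds are $\Omega(n^3\log\kappa)$ for deterministic methods and $\Omega(n^{2.5}\log\kappa/\log n)$ for randomized ones. By the second bound, an exponent like ours requires some restriction on the oracle.

We use several existing ideas.

- Shifted cuts and the determinant as a measure of progress come from [Vai96].
- Rescaling a constraint whose slack has grown, and counting constraints by a determinant, come from [AV95]. A similar count appears in the second-order perceptron [CCG05].
- Batched low rank updates follow [San04, CLS19]. For $h=1$ our balance $\omega(\alpha)=3\alpha$ is the one in [San04].
- Embedding a union of subspaces is standard in compressed sensing [BDDW08], and sketches are used to detect large coordinates in [BLSS20].
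- Our random thresholds resemble the sparse vector technique [DR14].

### 1.3 Challenges in Improving Previous Work

Known methods multiply each normal by a dense $n\times n$ matrix before making the next query. The normals arrive one at a time, so these products cannot be batched.

A natural remedy is to make $k$ queries inside a random subspace and then process the $k$ cuts together. The difficulty is that a polytope need not resemble a ball. After $k$ cuts its center may travel distance $k$ in the local norm, for example along an edge of a simplex. A random subspace of dimension about $k$ can only imitate a displacement of about $\sqrt k$.

One could add the relevant edges to the subspace. However, they are not known in advance, and correcting one edge for the $k$ pending cuts takes $nk$ time. Doing so once per cut costs $n^2/k+nk\ge n^{1.5}$ per call, or $n^{2.5}$ in total.

### 1.4 Our Approach

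We give each edge two representatives. A *proxy* lies in the random subspace and is cheap to use. The *exact* edge is computed only when its proxy proves inadequate. We show that this happens at most once per $\tau$ units of progress, where $\tau$ is a power of $n$. The procedure is then applied recursively in smaller and smaller subspaces.

No level of the recursion simulates another. Instead, the levels are linked through *witnesses*, which are nearby points that satisfy a list of cuts with room to spare. We prove two statements.

1. A recursive call returns a list of cuts that has no good witness (Lemma 10).
2. If its caller absorbs the list in few steps, the caller's new center is a good witness (Lemma 11).

So the caller must make progress proportional to the budget of the call. Each level loses only a constant factor in oracle calls, and the depth is constant. Both proofs rely on replacing the volumetric center by a least squares center.

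### 1.5 Organization

Section 2 collects preliminaries. Section 3 presents and analyzes the method. Section 4 gives the tools that implement it. Section 5 treats convex optimization, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Notation

**Basics.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_G^2=x^TGx$, and $q_I$ for the restriction of $q$ to an index set $I$. The box of radius $R$ is $B_\infty(R)$.

**Running times.** We count exact real operations, including comparisons and square roots. Constants may depend on $\delta$, and $\tilde O$ also hides powers of $\log n$. We assume $n$ is large in terms of $\delta$, since otherwise the ellipsoid method suffices.

**Matrix multiplication.** $\mathrm{MM}(p,q,r)$ is the cost of a $p\times q\times r$ product. Its exponent $\omega(\cdot,\cdot,\cdot)$ is symmetric and convex [LR83], and $\omega(\alpha)=\omega(1,1,\alpha)$.

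### 2.2 Separation Oracles

**Definition 1.** Given $x\in\mathbb R^n$, a *separation oracle* for $K$ either reports that $x\in K$ or returns a *cut*. A cut is a function $s(y)=\langle a_s,y-x\rangle$, with *normal* $a_s\ne0$, that is nonnegative on $K$.

The oracle has *size* $h\ge1$ if all its normals lie in a fixed set $\mathcal A$ that is a union of at most $2^h$ linear subspaces, each of dimension at most $h$.

The algorithm does not know $\mathcal A$. The oracle may be randomized and may depend on all earlier queries, but it does not see our coins.

### 2.3 Determinants and Embeddings

**Fact 2.** Let $0\prec H\preceq G$.

1. $\ln\det(H+\sum_l\psi_l\psi_l^T)\le\ln\det G+\sum_l\|\psi_l\|_{G^{-1}}$.
2. Restricting $\psi$ and $G$ to a subset of the coordinates does not increase $\|\psi\|_{G^{-1}}$.
3. If $\|Xg\|\le\|X'g\|$ on the span of the $a_l$, then $\det(I+\sum_lXa_la_l^TX^T)\le\det(I+\sum_lX'a_la_l^TX'^T)$.

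*Proof.* For (1), use the matrix determinant lemma and $\ln(1+s^2)\le s$ for $s\ge0$. For (2), write $\|\psi\|_{G^{-1}}=\max_{\|d\|_G\le1}\langle\psi,d\rangle$. For (3), pass to Gram matrices. ∎

**Lemma 3** (Fast embeddings). Let $\mathcal X\subset\mathbb R^d$ be finite, let $\varepsilon\in(0,1)$, and let $d,m\le n^2$ with $m\ge\varepsilon^{-2}\log(2|\mathcal X|)\log^{C}n$ for a suitable absolute constant $C$. There is a random $J\in\mathbb R^{m\times d}$, with law independent of $\mathcal X$, such that $J$ and $J^T$ can be applied in $\tilde O(d+m)$ time. With probability $1-n^{-10}$,
$$\big|\|Jq\|^2-\|q\|^2\big|\le\varepsilon\|q\|^2\ \text{ for all }q\in\mathcal X,\qquad\|J\|^2=\tilde O(1+d/m).$$

Here $J$ consists of random rows of a Hadamard matrix with random column signs. The first bound combines [KW11, Theorem 3.1] with [FR13, Theorem 12.32]. The second is a Chernoff bound on how often a row is sampled.

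If $\mathcal X$ contains $q/\|q\|\pm e_i$ for all $i$, polarization gives
$$\|J^TJq-q\|_\infty\le\varepsilon\|q\|.\tag{2.1}$$

## 3 Our Cutting Plane Method

Set $\eta=1/100$, $\sigma=\eta/20$ and $c=200$. For a constant $\gamma>0$ and a constant integer $\ell\ge1$, both chosen in Section 3.5, put
$$\alpha=\ell\gamma,\qquad b=\lceil n^\gamma\rceil,\qquad k_1=b^\ell,\qquad\tau=\lfloor n/(k_1h)\rfloor.$$
The choice will ensure that $\tau\ge b^2$.

### 3.1 Centering

**Definition 4.** A *frame* is a triple $(x_0,\Omega,S)$ with $x_0\in\mathbb R^n$, $\Omega\in\mathbb R^{n\times p}$ of rank $n$, and $S\in\mathbb R^{m\times p}$. We write $Z=\Omega S^T$.

Consider the subspaces spanned by $2k$ vectors $\Omega^Ta$ with $a\in\mathcal A$, together with $2k$ standard basis vectors. The *$k$-distortion* of the frame is the least $\varepsilon$ such that $|\|Sq\|^2-\|q\|^2|\le\varepsilon\|q\|^2$ on all these subspaces. The frame is *$k$-good* if this is at most $\tau^{-1/2}$.

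In a $k$-good frame, let $g$ lie in the span of $2k$ normals, let $|I|\le2k$, and put $q=\Omega^Tg$ and $\tilde q=S^TSq$. Then $Z^Tg=Sq$, and polarization gives
$$\tfrac34\|q\|^2\le\|Z^Tg\|^2\le\tfrac54\|q\|^2,\qquad\|(\tilde q-q)_I\|\le\frac{\|q\|}{\sqrt\tau},\qquad\|\tilde q_I\|^2\le\tfrac54\|Z^Tg\|^2.\tag{3.1}$$

For each $i\le p$ and each sign, the frame has two *directions* $\iota$.

| Kind | Vector $z_\iota$ | $\langle z_\iota,g\rangle$ | $\mu_\iota$ | $D_\iota$ | Threshold |
|---|---|---|---|---|---|
| proxy | $\pm ZSe_i$ | $\pm\tilde q_i$ | $1/\tau$ | $1$ | $c$ |
| exact | $\pm\Omega e_i$ | $\pm q_i$ | $0$ | $\tau$ | in $[2c,2c+1]$ |

In this section the exact thresholds are arbitrary within their range.

A *state* consists of a set of *active* directions, a number $\beta_\iota$ for each of them, and affine *terms* $t_1,\dots,t_M$. Its variables are $\xi=(u,(v_\iota))$, with $u\in\mathbb R^m$ and one $v_\iota$ for each active direction. They represent the point
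$$x(\xi)=x_0+Zu+\sum_\iota v_\iota z_\iota=:x_0+B\xi.$$
Each term has one of two forms, where $\theta_l>0$ and $o_l\ge0$.

- A *cut term* is $\theta_l(s(x(\xi))+o_l)$ for a cut $s$. We put $a_l=\theta_la_s$.
- A *sign term* is $\theta_l(v_\iota+D_\iota+o_l)$. We put $a_l=0$.

The *center* of the state is the minimizer of
$$F(\xi)=\|u\|^2+\sum_\iota(\mu_\iota v_\iota^2+2\beta_\iota v_\iota)+\sum_l(1-t_l(\xi))^2.$$
Every active direction will have a sign term, so $H=\frac12\nabla^2F$ is positive definite.

From now on $F,x,u,v_\iota,t_l$ without arguments denote values at the center. Define
$$y_l=1-t_l,\qquad g=\sum_ly_la_l,\qquad E=\|u\|^2+\sum_\iota\mu_\iota v_\iota^2,\qquad\mathsf D=\sum_\iota D_\iota.$$
The *force* on a direction, active or not, is $f_\iota=\langle z_\iota,g\rangle$. Let $\lambda_\iota=\sum y_l\theta_l$, summed over the sign terms of $\iota$. The optimality conditions are
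$$u=Z^Tg,\qquad\beta_\iota+\mu_\iota v_\iota=f_\iota+\lambda_\iota.\tag{3.2}$$

**Lemma 5.** Let $x^*\in\mathbb R^n$. Let $t_l^*$ be the value of a cut term at $x^*$, or of a sign term at $v_\iota=-D_\iota/2$. Then
$$F-M+2\sum_ly_lt_l^*=2\langle g,x^*-x_0\rangle-E-\sum_\iota D_\iota\lambda_\iota-\sum_lt_l^2.$$

*Proof.* By (3.2),
$$\begin{aligned}\sum_ly_l(t_l^*-t_l)&=\langle g,x^*-x\rangle-\sum_\iota\lambda_\iota(D_\iota/2+v_\iota)\\&=\langle g,x^*-x_0\rangle-E-\sum_\iota\beta_\iota v_\iota-\tfrac12\sum_\iota D_\iota\lambda_\iota.\end{aligned}$$
Double this and add the identity $F-M+2\sum_ly_lt_l=E+2\sum_\iota\beta_\iota v_\iota-\sum_lt_l^2$. ∎

### 3.2 Changing Constraints

Let $\psi$ be a cut, viewed as a function of $\xi$, or an existing term. Put $\rho=\|\nabla\psi\|_{H^{-1}}$ and let $\bar\psi$ be its value at the center. We call $\psi$ *tight* if $\bar\psi<\eta\rho$. Starting from the empty state, we use three operations.

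- **Push** a tight $\psi$: add the term $\eta^2+\frac\eta\rho(\psi-\bar\psi)$.
- **Relax** a term of value $t\in[0.6,0.7]$: multiply it by $(1-t)/t$.
- **Activate** a direction $\iota$: add the variable $v_\iota$, set $\beta_\iota=f_\iota+25$, and add $100D_\iota$ copies of the term $\frac12(1+v_\iota/D_\iota)$. We call these its *initial terms*.

All three operations preserve the two forms of terms. Let $P$ and $N$ be the numbers of pushes and relaxations so far.

**Lemma 6.** A push moves the center by at most $\eta$ in the norm of the old $H$, and the new term has value at most $2\eta^2$. Relaxing and activating change neither the center nor $g$, with a new variable starting at $0$. Each operation increases $F$ by at most the increase in $M+N$. Moreover,
$$F-M\ge N/5-3\eta^2P-75\mathsf D.\tag{3.3}$$

*Proof.* A pushed term has a gradient $\phi$ with $\|\phi\|_{H^{-1}}=\eta$. The center moves by $\frac{1-\eta^2}{1+\eta^2}H^{-1}\phi$, and $F$ grows by $\frac{(1-\eta^2)^2}{1+\eta^2}\in[1-3\eta^2,1]$.

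A relaxation replaces the value $t$ by $1-t$ and leaves $(1-t_l)\nabla t_l$ unchanged. So the center stays, and $F$ grows by $2t-1\in[0.2,0.4]$.

After an activation, $v_\iota=0$ gives $\lambda_\iota=25$, so (3.2) still holds. Here $F$ grows by $25D_\iota$ and $M$ grows by $100D_\iota$. ∎

A state is *settled* if every $t_l\le2/3$ and every inactive direction has force below its threshold.

A *step* starts from a settled state and makes one push. It then relaxes every term above $2/3$, and activates every inactive direction whose force has reached its threshold. A push changes each old term by at most $\eta$. Hence these relaxations are legal, $\lambda_\iota\ge0$ at all times, and the new state is settled.

### 3.3 The Algorithm

A state defines a *child frame* as follows. Let $\Phi$ have a row $\nabla t_l^T$ for each term and a row $\sqrt{\mu_\iota}\,\nabla v_\iota^T$ for each active direction. Thus $H=\mathrm{diag}(I,0)+\Phi^T\Phi$. Let $A$ have the matching rows $a_l^T$, with zero rows for the directions. The first $m$ columns of $\Phi$ then equal $AZ$. Put
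$$Y=BH^{-1}\Phi^T,\qquad T=I-YA.$$
The child frame is
$$x_0'=x,\qquad\Omega'=\sigma\,[\,T\Omega\ \ Y\,],\qquad S'=J\,\mathrm{diag}(S,I),\tag{3.4}$$
where $J$ is a fresh matrix from Lemma 3. The *load* of a state is $M+N+E$.

> **Algorithm 1: Block(frame, $k$).**
>
> Start with the empty state and $L=\emptyset$. Repeat the following *round*.
>
> 1. If $k=b$, query the oracle at $x$ and let $L'$ consist of the returned cut. If $k>b$, let $L'=$ Block(child frame, $k/b$).
> 2. *Watch* the cuts in $L'$, the terms relaxed in this round, and the initial terms created in this round. While some watched function is tight:
>    - take a step on it;
>    - if it belongs to $L'$, add it to $L$;
>    - if the load is at least $k$, return $L$.

> **Algorithm 2: Phase, for an ellipsoid $\{x_0+Zu:\|u\|^2\le n\}$.**
>
> Start with the empty state over the frame $(x_0,Z,I)$. This state has no directions.
>
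> Until $P\ge10^5n\ln n$, run rounds as above with $L'=$ Block(child frame, $k_1$). In place of the load test, end a round once it has increased $M+N$ by at least $k_1$. A step may also relax any further terms of value at least $0.6$.
>
> With $W=n+3\eta^2P$, output the ellipsoid $\{x_0+Zu':\|u'-u\|_H\le3W\}$.

Everything stops as soon as the oracle reports a point of $K$. We call the frame of Block$(\cdot,k)$ *good* if it is $k$-good. Such a call makes at most $k$ pushes, so $|L|\le k$.

**Lemma 7.** The frame of Block$(\cdot,k)$ can be given $m=\tilde\Theta(nk/k_1)$ rows so that the following holds. If the event of Lemma 3 occurs for this call and for its ancestors, then the frame is good and $\|S\|^2=\tilde O(k_1/k)$.

*Proof.* We argue by induction on the depth. Lemma 8 below, applied to the ancestors, gives $p=\tilde O(n)$.

Consider a child with budget $k'$. Each subspace in Definition 4 lies in one of $\exp(\tilde O(k'h))$ subspaces of dimension $O(k'h)$. Their images under $\mathrm{diag}(S,I)$ are fixed before $J$ is drawn. Apply Lemma 3 to $\frac14$-nets of the unit spheres of these images. With $\tilde O(k'h\tau)$ rows, $J$ has distortion at most $\varepsilon_0=1/(2\ell\sqrt\tau)$ on all of them.

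It remains to bound the distortion of $\mathrm{diag}(S,I)$. If the parent is a phase, this matrix is the identity. Otherwise, the first block of $\Omega'^Ta$ is $\sigma\Omega^T(a-A^TY^Ta)$, and $A^TY^Ta$ lies in the span of the parent's at most $k$ normals. Since $2k'+k\le2k$, the parent's $k$-distortion applies.

The total distortion is therefore at most $(1+\varepsilon_0)^\ell-1\le\tau^{-1/2}$. Finally, the first $J$ has squared norm $\tilde O(1)$ and each later one has squared norm $\tilde O(b)$. ∎

### 3.4 Center Properties

We first check that a call cannot overshoot its budget by much.

**Lemma 8.** Throughout a call Block$(\cdot,k)$ with a good frame, the following hold.

1. Active proxies have $\beta_\iota\in[c+25,c+26]$. Active exact directions have $\beta_\iota\in[2c+25,2c+27]$.
2. $\|\Omega^Tg\|_\infty\le2c+27$. Every proxy has $f_\iota\le c+26+|v_\iota|/\tau$, where $v_\iota=0$ if it is inactive.
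3. $E\le2k$, $N\le2k$ and $M\le3k$. At most $k$ directions are active, and at most $k/\tau$ of them are exact.

*Proof.* A push changes $u=Z^Tg$ by at most $\eta$. By (3.1) it changes every force by at most $1$. This proves (1), and it proves (2) for inactive directions. For active directions, use (3.2) and $\lambda_\iota\ge0$.

Before any step the load is below $k$, so $\mathsf D\le k/100$. After the push, $E\le(\sqrt k+\eta)^2\le2k$ and $\|q\|^2\le3k$, where $q=\Omega^Tg$. The step relaxes at most $k$ terms.

Let $I$ index a set of at most $2k$ proxies activated in the step. Then (3.1) gives $c^2|I|\le\frac52k$. Hence the step activates at most $k/100$ proxies.

Now let $I$ index at most $2k$ exact directions activated in the step. Compare each with the proxy $\iota'$ of the same index and sign. By (2), $c-26\le|\tilde q_i-q_i|+|v_{\iota'}|/\tau$. Taking norms over $I$,
$$(c-26)\sqrt{|I|}\le\sqrt{3k/\tau}+\sqrt{2k/\tau}.$$
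Hence the step activates at most $k/(100\tau)$ exact directions, and (3) follows. ∎

**Definition 9.** A point $x^*$ is a *$j$-witness* for a list $L$ of cuts, in the frame $(x_0,\Omega,S)$, if it satisfies two conditions. First, for every $g$ in the span of the normals of $L$,
$$\langle g,x^*-x_0\rangle\le\sqrt j\,\|\Omega^Tg\|+j\,\|\Omega^Tg\|_\infty.\tag{W1}$$
Second, for all weights $\Theta_s\ge0$,
$$\ln\det\Big(I+2\sum_{s\in L}\Theta_s^2\,\Omega^Ta_sa_s^T\Omega\Big)\le j+\frac1{10}\sum_{s\in L}\Theta_s\,s(x^*).\tag{W2}$$

Condition (W1) allows a displacement of length $\sqrt j$, plus a displacement of total length $j$ along the columns of $\Omega$. Condition (W2) is a margin condition. Letting one weight grow shows that it implies $s(x^*)\ge0$.

**Lemma 10.** There is an absolute constant $C_1$ with the following property. If Block$(\cdot,k)$ has a good frame and returns $L$, and $L$ has a $j$-witness in that frame, then $k\le C_1j$.

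*Proof.* We apply Lemma 5 to the final state and the witness. All $y_l\ge1/3$ and all $t_l^*\ge0$. Sign terms have $t_l^*\ge\theta_l/2$.

*The sign terms.* Let $n_p$ and $n_e$ count the active proxies and the active exact directions, so that $\mathsf D=n_p+\tau n_e$. By (3.2) and Lemma 8,
$$\lambda_\iota\ge c-|v_\iota|/\tau-|\tilde q_i|\quad\text{for a proxy},$$
$$\lambda_\iota\ge c-1-|v_{\iota'}|/\tau-|\tilde q_i-q_i|\quad\text{for an exact direction with proxy }\iota'.$$
Each index occurs with at most two signs. Cauchy–Schwarz and (3.1) therefore give
$$\sum_\iota D_\iota\lambda_\iota\ge(c-1)\mathsf D-3\sqrt{n_pE}-3\sqrt{\tau n_eE}\ge(c-19)\mathsf D-E/4.$$

*The displacement.* By (W1), (3.1) and Lemma 8,
$$2\langle g,x^*-x_0\rangle\le2\sqrt{4jE/3}+(4c+54)j\le E/4+5cj.$$
Substituting these two estimates and (3.3) into Lemma 5 gives
$$\frac N5+\frac E2+(c-94)\mathsf D+\frac23\sum_lt_l^*\le5cj+3\eta^2P.\tag{3.5}$$

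*The number of pushes.* Let $U$ be the set of pushed terms that were never relaxed, so that $P\le|U|+N$. Let $\phi_l$ be the gradient of term $l$ in the final variables.

Suppose the initial terms of $\iota$ were relaxed $N_\iota$ times in total. One of them was relaxed at most $N_\iota/100$ times, so its slope was always at least
$$\chi_\iota=\frac1{2D_\iota}\Big(\frac37\Big)^{N_\iota/100}.$$
Put $H_*=\mathrm{diag}(I,(\chi_\iota^2))$.

When $l\in U$ was pushed, $H$ dominated the restriction of $H_*+\sum_{l'\in U,\,l'<l}\phi_{l'}\phi_{l'}^T$ to the variables then present. Fact 2(2) and the matrix determinant lemma give
$$|U|\ln(1+\eta^2)\le\ln\det\Big(H_*+\sum_{l\in U}\phi_l\phi_l^T\Big)-\ln\det H_*.$$

To bound the right side, replace the first $H_*$ by $G=\mathrm{diag}(I,400I)\succeq H_*$. There are three contributions.

- The replacement costs $\sum_\iota\ln(400/\chi_\iota^2)\le8\mathsf D+N/50$.
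- For cut terms, (3.1) gives $\|B^Tg'\|_{G^{-1}}^2\le2\|\Omega^Tg'\|^2$ for $g'$ in the span of the normals. Let $\Theta_s$ be the sum of the $\theta_l$ over the terms in $U$ that come from $s$. By Fact 2(3) and (W2), adding these terms costs at most $j+\frac1{10}\sum_{\rm cut}t_l^*$.
- By Fact 2(1), each sign term then costs at most $\theta_l/20\le t_l^*/10$.

Since $3\eta^2\le4\ln(1+\eta^2)$, we obtain
$$3\eta^2P\le4j+32\mathsf D+\frac N{10}+\frac25\sum_lt_l^*.\tag{3.6}$$

Substituting (3.6) into (3.5) shows that $N$, $E$, $\mathsf D$ and $\sum_lt_l^*$ are all $O(j)$. By (3.6), so is $P$. As $M=P+100\mathsf D$, the load is $O(j)$. The load is also at least $k$. ∎

**Lemma 11.** There is an absolute constant $C_2$ with the following property. Suppose a round of Block$(\cdot,k)$, with $k>b$ and a good frame, increases $M+N$ by $j$ and ends with no watched function tight. Then its final point is a $C_2(j+k/\tau)$-witness for $L'$ in the child frame. The same holds for a round of a phase, with $C_2j$ in place of $C_2(j+k/\tau)$.

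*Proof.* Superscripts $0$ and $1$ mark the start and the end of the round. The matrices $H,B,\Phi,A,T$ are taken at the start. Variables and terms present at the start are *old*, and the others are *new*. In a phase there are no directions and (3.1) holds for every $g$, so the same argument applies.

For $g$ in the span of the normals of $L'$, put $w=H^{-1}B^Tg$ and $\bar g=T^Tg=g-A^T\Phi w$. The $u$-block of the equation $Hw=B^Tg$, together with (3.4), gives
$$w_u=Z^T\bar g,\qquad\Omega'^Tg=\sigma\,(\Omega^T\bar g,\ \Phi w).\tag{3.7}$$
Note that (3.1) applies to $\bar g$.

*Proof of (W2).* For each push of the round, let $\phi$ be the gradient of the new term at its creation, restricted to the old variables. Let $G=H+\sum\phi\phi^T$.

Relaxations only shrink gradients, and new sign terms do not involve old variables. So at every moment, the current Hessian restricted to the old variables is dominated by the current partial sum. Fact 2(2) now has two consequences. First, $\ln\det G-\ln\det H\le\eta^2j$. Second, since no $s\in L'$ is tight at the end,
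$$s(x^1)\ge\eta\|B^Ta_s\|_{G^{-1}}.$$

By (3.7) and (3.1),
$$2\|\Omega'^Tg\|^2\le\tfrac83\sigma^2(\|w_u\|^2+\|\Phi w\|^2)\le\|2\sigma B^Tg\|_{H^{-1}}^2.$$
By Fact 2(3) and Fact 2(1), the left side of (W2) is then at most
$$\ln\det G-\ln\det H+2\sigma\sum_s\Theta_s\|B^Ta_s\|_{G^{-1}}\le j+\frac1{10}\sum_s\Theta_s\,s(x^1).$$

*Bounding the displacement.* Let $d$ be the change in the old variables, and let $e=\sum_{\rm new}v_\iota z_\iota$ with the final values $v_\iota$. Then $x^1-x^0=Bd+e$.

Put $\Delta=\Phi d+Ae$. For an old term, $\Delta_l$ is the change in its value, measured at its starting scale. The other entries of $\Delta$ are $\sqrt{\mu_\iota}\,d_\iota$. For a new direction, put $\zeta_\iota=\beta_\iota-f_\iota^0$.

Expand $F^1$, drop the squares of the new terms, and apply (3.2) at the start of the round. By Lemma 6,
$$\begin{aligned}j\ge F^1-F^0\ge{}&\|d_u\|^2+\sum_{\rm old}\mu_\iota d_\iota^2+\sum_{\rm new}(\mu_\iota v_\iota^2+2\zeta_\iota v_\iota)\\&+\sum_{l\ \rm old}\big[(y_l^1)^2-(y_l^0)^2+2y_l^0\Delta_l\big].\end{aligned}$$

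If term $l$ was not relaxed, its bracket equals $\Delta_l^2$. If it was relaxed, it is watched and so ends nonnegative. Then $1/3\le y_l^0\le1+\Delta_l$, and its bracket is at least $y_l^0(\Delta_l-1)\ge|\Delta_l|/3-4$.

The initial terms of a new direction are also watched, so $v_\iota\ge-D_\iota$. Its force was below the threshold at the start, so $\zeta_\iota\ge25$. Hence
$$2\zeta_\iota v_\iota\ge50|v_\iota|-4\zeta_\iota D_\iota.$$
Lemma 8 gives $\zeta_\iota\le4c+54$ for exact directions, and $\zeta_\iota\le4c+54+|\tilde q_i^0-q_i^0|$ for proxies. We have $\sum_{\rm new}D_\iota\le j$ and $\|q^0\|^2\le4k/3$. So (3.1) yields
$$\sum_{\rm new}\zeta_\iota D_\iota=O\big(j+\sqrt{jk/\tau}\big).$$

Let $I$ be the set of relaxed old terms, so that $|I|\le j$. We have shown that, for some $j_1=O(j+k/\tau)$,
$$\|d_u\|^2+\|\Delta_{I^c}\|^2+\|\Delta_I\|_1+\sum_{\rm new}(|v_\iota|+\mu_\iota v_\iota^2)\le j_1.\tag{3.8}$$

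*Proof of (W1).* We have
$$\langle g,x^1-x^0\rangle=w^THd+\langle g,e\rangle=\langle w_u,d_u\rangle+\langle\Phi w,\Delta\rangle+\langle\bar g,e\rangle.$$
By (3.1), (3.7) and (3.8),
$$\begin{aligned}\langle w_u,d_u\rangle&\le\sqrt{2j_1}\,\|\Omega^T\bar g\|,\\\langle\Phi w,\Delta\rangle&\le\sqrt{j_1}\,\|\Phi w\|+j_1\|\Phi w\|_\infty,\\\langle\bar g,e\rangle&\le j_1\|\Omega^T\bar g\|_\infty+\sqrt{2\tau j_1}\cdot\frac{\|\Omega^T\bar g\|}{\sqrt\tau}.\end{aligned}$$
In the last line we replaced each proxy by its exact direction and bounded the error by (3.1). By (3.7), the sum of the three lines has the form required in (W1). ∎

**Corollary 12.** Suppose all frames are good. Then every round of a phase makes $O(k_1/k)$ calls with budget $k$, and $O(k_1)$ oracle queries. Unless it finds a point of $K$, it increases $M+N$ by at least $k_1/C_3$, for an absolute constant $C_3$.

*Proof.* Consider a round whose recursive call has budget $k'$ and that ends with nothing tight. Lemmas 10 and 11, with $\tau\ge b^2$, give $k'\le C_1C_2(j+k'/b)$. For large $n$ this forces $j\ge k'/C_3$. A round of a phase that is cut short has $j\ge k_1$.

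When $k=b$, the returned cut passes through the center and is tight, so $j\ge1=k/b$. Thus every call has at most $C_3b+1$ rounds. The counts follow because the depth $\ell$ is constant. ∎

### 3.5 Guarantees of the Algorithm

**Lemma 13.** Let $K'$ be the set of points in the input ellipsoid of a phase that satisfy all cuts. If $K'\ne\emptyset$, then $N\le5W$ after every step. In that case the output ellipsoid contains $K'$ and has at most $n^{-n}$ times the volume of the input.

*Proof.* Apply Lemma 5 and (3.3) to $x^*=x_0+Zu^*\in K'$. Since $\langle g,x^*-x_0\rangle=\langle u,u^*\rangle$,
$$\frac N5+\frac23\sum_lt_l^*+\sum_lt_l^2+\|u-u^*\|^2\le\|u^*\|^2+3\eta^2P\le W.$$
So $N\le5W$. As all $t_l^*\ge0$, we also get
$$\|u^*-u\|_H^2=\|u^*-u\|^2+\sum_l(t_l^*-t_l)^2\le2W+2(3W/2)^2\le9W^2.$$

Counting the terms that were never relaxed, as in Lemma 10, gives $\det H\ge(1+\eta^2)^{P-N}$. At the end of the phase $W\le32n\ln n$, and so $\det H\ge n^{9n}$. The volume ratio is $(3W/\sqrt n)^n(\det H)^{-1/2}\le n^{-n}$. ∎

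We can now state the main result. Its running time rests on Theorem 18 in the next section.

**Theorem 14** (Our cutting plane method). Fix $\delta>0$. Let $K\subseteq B_\infty(R)$ have a separation oracle of size $h\le n$. Let $\epsilon\in(0,R)$ and $\kappa=nR/\epsilon$. There is a randomized algorithm that uses, in expectation,
$$O(n\log\kappa)\ \text{ oracle calls and }\ O\big(n^{1+\delta}\,\mathcal T(n,h)\log\kappa\big)\ \text{ further operations.}$$
It always outputs one of the following:

1. a point of $K$; or
2. an ellipsoid, of smaller volume than a ball of radius $\epsilon$, that contains every point of $B_\infty(R)$ satisfying all returned cuts. In particular, it contains $K$.

*Proof.* Start with the ball of radius $\sqrt nR$ and run phases one after another. If $N>5W$ ever occurs, no point of the box satisfies all cuts, and any small ellipsoid is a correct output. By Lemma 13, $O(\log\kappa/\log n)$ phases suffice. Each has $M+N=O(n\log n)$, so the total increase of $M+N$ is $O(n\log\kappa)$.

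Let $\gamma=\delta/7$, and let $\alpha^*$ attain the minimum in $\mathcal T(n,h)$. Passing from one phase to the next requires a Cholesky factorization and a constant number of matrix products. This costs $n^{\omega(1)+o(1)}\le n^{1+o(1)}\mathcal T(n,h)$.

If $\alpha^*<4\gamma$, then $\mathcal T\ge n^{2-4\gamma}$. In this case we replace each call to Block by one query at the center. Rank one updates take $\tilde O(n^2)$ time per operation, which is within the bound.

Otherwise, take $\ell=\lfloor\alpha^*/\gamma\rfloor-3$. Then $\tau=\Omega(n^{3\gamma})$, so $\tau\ge b^2$. Also
$$\mathcal C:=n^{\omega(\alpha)-\alpha+2\gamma}+k_1^2h=O\big(n^{6\gamma}\,\mathcal T(n,h)\big).\tag{3.9}$$

Run each round of a phase with fresh coins. Impose the query limit of Corollary 12 and the time limit $\tilde O(k_1\mathcal C)$ of Theorem 18. Accept the round if it meets these limits, performs only legal operations on the state of the phase, ends settled, and increases $M+N$ by at least $k_1/C_3$. These conditions are checked exactly. If one fails, discard the round and try again.

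Each attempt finds a point of $K$ or is accepted with probability at least $0.9$. There are $O(n\log\kappa/k_1)$ accepted rounds, which gives both bounds. Finally, Lemma 13 uses only legal operations on actual cuts, so the output is correct for every outcome of the coins. ∎

**Remark 15.** The algorithm need not know $h$. Start with the guess $1$. Double the guess whenever, under the current guess, discarded rounds outnumber accepted ones by $\lceil\log_2n\rceil$.

Discards then exceed acceptances by $O(\log^2n)$ in total, which is harmless since $k_1=O(n^{1-3\gamma})$. Once the guess is at least $h$, the gambler's ruin bound shows that it doubles again with probability at most $n^{-3}$. The function $\mathcal T$ is nondecreasing in $h$, is at most $2n^2$, and grows by at most a factor of $4$ when $h$ doubles. So the expected bounds are unchanged.

## 4 Technical Tools

We now implement one round of a phase. The *ideal execution* is the one in which every comparison is answered exactly, stopped at the first frame for which the conclusion of Lemma 7 fails.

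We answer comparisons using auxiliary sketches. The ideal execution does not depend on them, and the real execution agrees with it until one of them errs. It therefore suffices that each auxiliary sketch is accurate on the polynomially many vectors of the ideal execution.

### 4.1 Detecting Large Coordinates

**Lemma 16.** Let $X$ have $\tilde O(n)$ rows and $O(k)$ columns, and let it change by appending columns or zeroing rows. Consider at most $n^2$ queries $\pi$, each with $\|X\pi\|^2\le\Gamma$, where $1\le\Gamma\le\tilde O(n)$. Suppose the changes and queries are independent of the coins used here. Then, with probability $1-n^{-10}$, we can list the entries of each $X\pi$ that have magnitude at least $0.05$, with their exact values. Each change or query takes $\tilde O(n+k\Gamma)$ time.

*Proof.* Maintain $JX$, where $J$ has accuracy $0.01/\sqrt\Gamma$ and $\tilde O(\Gamma)$ rows. By (2.1), $J^TJX\pi$ gives every entry to within $0.01$. Only $O(\Gamma)$ estimates have magnitude at least $0.04$. Recompute each of those entries exactly in $O(k)$ time. ∎

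### 4.2 Fetching Exact Directions

A call to Block stores $Z$, $A$ and $Y$. It keeps $S$ as a product of at most $\ell$ fast transforms. Only the outermost call stores its $\Omega$.

By (3.4), any column of a deeper $\Omega$ is obtained from a stored column by applying the maps $\sigma(I-YA)$ of some ancestors. So a column can be *fetched* in $O(nk_1)$ time.

To decide what to fetch, we keep a second, independent sketch $\hat S$ and store $\hat Z=\Omega\hat S^T$. It is built by the same recursion as $S$ in (3.4), but has only $\tilde O(k)$ rows. Since $\|\Omega^Tg\|^2\le3k$, applying (2.1) to the product $\hat S$ lets us ensure
$$\|\hat S^T\hat Z^Tg-\Omega^Tg\|_\infty\le\frac1{2\nu},\qquad\nu=\lceil3\log_2n\rceil.$$

At the start of a call, each exact direction independently receives the threshold $2c+1-G/\nu$. Here $G\in\{0,\dots,\nu\}$ satisfies $\Pr[G\ge r]=2^{-r}$.

After every push, we fetch each unfetched direction whose estimated force is at least its threshold minus $1/(2\nu)$. From then on we compute its force exactly. Every direction that reaches its threshold has been fetched, so all activations are decided correctly.

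**Lemma 17.** In the ideal execution of Block$(\cdot,k)$, call an exact direction *close* if, at some time when it is inactive, its force is at least its threshold minus $1/\nu$. Conditioned on the history before the call, the expected number of close directions is $O(k/\tau)$.

*Proof.* Fix a direction, and fix all coins other than its $G$, including those of the oracle. Suppose it is close when $G=r<\nu$. The executions with $G=r$ and $G=r+1$ agree until the first time it is close in the former. At that time it is activated in the latter.

Since $\Pr[G=r]\le2\Pr[G=r+1]$, we get
$$\Pr[\text{close}]\le2\Pr[\text{activated}]+2^{-\nu}.$$
Sum this over the $\tilde O(n)$ exact directions and apply Lemma 8(3). ∎

When the estimates are accurate, only close directions are fetched.

### 4.3 The Cost of a Round

**Theorem 18.** Let $\mathcal C$ be as in (3.9), and start from any settled state of a phase. With probability at least $0.9$, a round is executed in $\tilde O(k_1\mathcal C)$ time with all frames good and all comparisons correct. An accepted round is followed by an update that costs $\tilde O(\mathcal C)$ per unit increase of $M+N$.

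*Proof.* We first bound the cost of one call with budget $k$, excluding its recursive calls. It has $O(b)$ rounds, receives $O(k)$ normals, and performs $O(k)$ operations.

*Operations of a call.* We track the terms, the cuts of $L'$ and the coordinates $v_\iota$. For these $O(k)$ affine functions, we store their values and the Gram matrix of their gradients under $H^{-1}$. These data decide tightness and relaxation.

A push or a relaxation is a Sherman–Morrison update. An activation borders $H$ by the vector $\sum_l\langle a_l,z_\iota\rangle\nabla t_l$, which is a combination of tracked gradients. By the Schur complement formula, it too changes the Gram matrix by rank one. So each operation costs $O(k^2)$, given the inner products of $z_\iota$ with the normals. The load is obtained in $O(k^2)$ time from the Gram matrix of the vectors $Z^Ta$.

The proxy forces are the entries of $S^Tu$, which is a combination of the vectors $S^TZ^Ta$. By Lemma 7, $\|S^Tu\|^2=\tilde O(k_1)$. So Lemma 16 finds the proxies to activate in $\tilde O(n+kk_1)$ time per step. The estimates $\hat S^T\hat Z^Tg$ cost $\tilde O(n+k^2)$ per step.

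A fetched direction costs $O(nk_1)$ over the whole call. This includes its inner products with all normals and the upkeep of its force. By Lemma 17, fetching costs $O(knk_1/\tau)=O(k\cdot k_1^2h)$ in expectation.

*Rounds of a call.* At the start of a round we need $x$, $Y$, $Z'=\sigma[\,TZ\ \ Y\,]J^T$, and likewise $\hat Z'$.

The $v$-rows of $H^{-1}\Phi^T$ are entries of the tracked Gram matrix, up to scaling. Its $u$-rows equal $Z^TA^T(I-\Phi H^{-1}\Phi^T)$. The active proxies are $Z$ times $O(k)$ signed columns of $S$. So everything follows from fast transforms and a constant number of products, at cost $\tilde O(\mathrm{MM}(n,m,k))$.

When $L'$ arrives, we compute $Z^Ta$, $\hat Z^Ta$ and $S^TZ^Ta$ for its normals, and we extend the Gram matrices. The $u$-block of $H$ is the identity plus a matrix of rank $O(k)$, and there are $O(k)$ other variables. So applying $H^{-1}$ to $O(k)$ vectors needs only such products and inverses of order $O(k)$.

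Write $k=\Theta(n^z)$ with $z\in[0,\alpha]$. Since $m=\tilde O(nk/k_1)$, a round costs
$$k\cdot n^{\omega(1,\,1-\alpha+z,\,z)-z+o(1)}.$$
The exponent is convex in $z$. It equals $2-\alpha$ at $z=0$, and $\omega(\alpha)-\alpha\ge2-\alpha$ at $z=\alpha$. So the $O(b)$ rounds together cost $O(k\mathcal C)$.

A call thus costs $\tilde O(k\mathcal C)$ in expectation. By Corollary 12, all calls together cost $\tilde O(k_1\mathcal C)$.

*The round of the phase.* Let $X$ stack the matrices $I$, $Z$ and $\Phi$. Between rounds we store $XH^{-1}X^T$, which has order $\tilde O(n)$. It contains $T\Omega=ZH^{-1}$ and $Y$, so the child frame and its sketches cost $\tilde O(n^2)$. When $L'$ arrives, we extend this matrix by the gradients of its cuts, at cost $\tilde O(\mathrm{MM}(n,n,k_1))$.

Call a function *touched* if it lies in $L'$, or is a term created or relaxed in the round. Let $\Psi$ have the touched gradients as rows, and let $H_0,u_0$ be the values at the start of the round. Then
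$$u=u_0+H_0^{-1}\Psi^T\pi,\qquad H^{-1}=H_0^{-1}-H_0^{-1}\Psi^TC\Psi H_0^{-1}$$
for a vector $\pi$ and a matrix $C$ of order $O(k_1)$. We maintain $\pi$, $C$ and $\Psi H^{-1}\Psi^T$ by Sherman–Morrison, in $O(k_1^2)$ time per operation. The value of any one term is then available in $O(k_1)$ time.

It remains to find the untouched terms that exceed $2/3$. At the first step, and every $\lceil n^{1/3}\rceil$ steps after it, we evaluate all terms and relax those of value at least $0.6$. By Lemma 6, the changes in the untouched terms since the last evaluation form a vector of squared norm $O(n^{2/3})$. Only changes above $0.05$ matter, and Lemma 16 finds them. The amortized cost per operation is
$$\tilde O(k_1^2+n+k_1n^{2/3})=\tilde O(k_1^2+n^2/k_1)=\tilde O(\mathcal C).$$

The last step may call for many relaxations. They do not move the center, so we postpone them. One exact evaluation of all terms decides whether to accept the round. If it is accepted, we update $XH^{-1}X^T$ by the Woodbury formula in batches of $k_1$ changes, each costing $\tilde O(k_1\mathcal C)$.

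*Probability.* Lemma 3 is used $O(n)$ times, so all its events hold with probability $1-O(n^{-9})$. Markov's inequality, applied to the cost of fetching, completes the proof. ∎

## 5 From Feasibility to Optimization

The usual shrinking argument, as in [LSW15, Part II], carries our bounds over to minimization.

**Corollary 19.** Let $Q\subseteq B_\infty(R)$ be a compact convex set that contains a ball of radius $r$, and let $f$ be convex on $\mathbb R^n$. Suppose an oracle returns a cut for $Q$ at each $x\notin Q$, and returns $f(x)$ with a subgradient at each $x\in Q$. Suppose the returned vectors satisfy the size condition of Definition 1. Then, for $\theta\in(0,1)$, we can find $x\in Q$ with
$$f(x)-\min_Qf\le\theta\,\big(\max_Qf-\min_Qf\big)$$
within the bounds of Theorem 14, where $\kappa=nR/(\theta r)$.

*Proof.* Use the negative subgradients as normals, and stop if one is zero. Run the method with $\epsilon=\theta r$.

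Let $x^*$ be a minimizer. The set $x^*+\theta(Q-x^*)$ contains a ball of radius $\epsilon$, so some point $y$ of it violates a cut. Since $y\in Q$, that cut came from a subgradient at a queried point $x\in Q$. Hence $f(x)<f(y)\le f(x^*)+\theta(\max_Qf-f(x^*))$. We output the best queried point of $Q$. ∎

The size of an oracle is often easy to bound.

- **Linear programs.** An oracle that returns one of $N$ constraints, or the gradient of one of $N$ affine pieces, has $h=O(\log N)$. For $N\le\exp(n^{o(1)})$, the time outside the oracle is $O(n^{2.367}\log\kappa)$.
- **Sparse cuts.** Normals with at most $s$ nonzero entries have $h=O(s\log n)$, whatever their real values. The same holds for sparsity in a fixed unknown basis.
- **Cut constraints.** In a simple connected graph, take one variable per edge and one constraint per vertex set. Then $n=|E|$, and we may take $h=\Theta(|V|)=\Omega(\sqrt n)$. The time outside the oracle is $O(|E|^{2+\delta}|V|\log\kappa)$.

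## 6 Open Problems

For $h=n^{o(1)}$ our exponent is about $2.366$, while linear systems can now be solved with exponent $9/4$. We do not know whether this gap can be closed, or whether the term $n^2h$ is necessary.

The usual oracle for submodular minimization has up to $n!$ normals, so our method does not speed it up. It would be interesting to find an oracle of size $n^{1-\Omega(1)}$ for that problem.
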